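# On the Expressiveness of Testing Bayesian Networks with Sigmoid Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Testing Bayesian Network (TBN) selects its probability tables based on ancestral evidence. TBN queries are universal approximators when the selection uses threshold tests, but they are trained using a sigmoid of fixed slope $\gamma$. We show that this replacement destroys universal approximation on polytrees, and on networks with any bounded number of loops, however many nodes and states are allowed. For polytrees with real thresholds, the worst-case uniform error over continuous $[0,1]$-valued functions is exactly $(1-m)/2$, where $m$ is the largest solution of the Curie–Weiss equation $m=\tanh(\gamma m/2)$. With at most $k$ loops, this error is $1/2$ for every $k$ if $\gamma\le 2$, and is $e^{-\Theta(k)}$ for each fixed $\gamma>2$. With unlimited loops, every positive slope is universal. If thresholds are confined to $[0,1]$, the lower bounds persist and the constructions lose less than $\ln 2$ in slope.

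*Keywords:* testing Bayesian networks, function approximation, sensitivity analysis, nonlinear Markov chains

## 1. Introduction

A probabilistic model and a neural network can both be fitted to labeled data. The model has the advantage that its structure encodes knowledge about the domain. The neural network has the advantage that it can approximate any continuous function. Choi, Wang and Darwiche (2018) introduced *Testing Bayesian Networks* to combine these advantages. In a TBN, a node tests the posterior on its parents against thresholds, and the outcome selects its conditional probability table (CPT). They proved that TBN queries are universal approximators. Later work studied conditional independence in TBNs (Shen et al., 2019) and their ability to recover from modeling errors (Huang and Darwiche, 2021).

Two observations separate this universality theorem from the way TBNs are used. First, its proof builds a network with many loops, while in practice the structure comes from the domain and may well be a chain or a polytree. Second, threshold tests give no useful gradient, so Choi et al. train their networks with a sigmoid of fixed slope $\gamma$ in place of each test. They note that this scheme approaches threshold tests as $\gamma\to\infty$ and ordinary Bayesian networks (BNs) as $\gamma\to0$. To our knowledge, its expressiveness between these limits has not been determined.

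In a neural network the slope is immaterial, since it can be absorbed into the weights. In a TBN the sigmoid is applied to a probability, and there is no weight to absorb it. One may still hope that enough nodes, or enough states per node, will compensate for a finite slope.

Our first contribution is to show that they cannot do so on polytrees, and to determine the resulting *error floor*. With real thresholds, it is exactly $(1-m(\gamma))/2$, where $m(\gamma)$ is the largest solution of
$$m=\tanh(\gamma m/2).$$
This is the spontaneous magnetization of the Curie–Weiss model at inverse temperature $\gamma/2$ (Ellis, 1985). It is continuous in $\gamma$ and positive exactly when $\gamma>2$. Expressiveness therefore has a phase transition at slope $2$.

Our second contribution is to quantify what loops add. No bounded number of loops restores universality. If $\gamma\le2$, no bounded number even improves on a constant function in the worst case. For each fixed $\gamma>2$, and with real thresholds, $\Theta(\log(1/\varepsilon))$ loops are necessary and sufficient for worst-case error $\varepsilon$.

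This paper is organized as follows. Section 2 reviews TBNs and defines the error floor. Section 3 bounds the sensitivity of polytree queries, and Section 4 gives the matching construction. Section 5 treats networks with loops, and Section 6 concludes. The appendices prove three lemmas about chains.

## 2. Technical Background

### 2.1 TBN Queries as Functions

A TBN is a directed acyclic graph over variables with finitely many states. A *regular* node has an ordinary CPT. A *testing* node $X$ with parents $\mathbf U$ has two distributions $\theta^+_{X|\mathbf u},\theta^-_{X|\mathbf u}$ and a threshold $T_{X|\mathbf u}$ for each parent state $\mathbf u$.

CPTs are selected parents before children. Let $P(\mathbf u)$ be the posterior of $\mathbf u$ given the evidence on the proper ancestors of $X$. *Sigmoid selection* with slope $\gamma>0$ sets
$$\theta_{x|\mathbf u}=\tau_{\mathbf u}\,\theta^+_{x|\mathbf u}+(1-\tau_{\mathbf u})\,\theta^-_{x|\mathbf u},\qquad \tau_{\mathbf u}=\sigma\big(\gamma\,(P(\mathbf u)-T_{X|\mathbf u})\big),\tag{1}$$
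where $\sigma(t)=1/(1+e^{-t})$. We write $\operatorname{logit}=\sigma^{-1}$. A regular node is the special case $\theta^+=\theta^-$.

Fix $n\ge1$. A query has binary evidence nodes $E_1,\dots,E_n$ and a binary query node $Q$, located anywhere in the network. Soft evidence $\lambda_i$ assigns likelihoods $\lambda_i$ and $1-\lambda_i$ to the states of $E_i$, so $\lambda_i=1/2$ is vacuous. The query computes $F(\lambda_1,\dots,\lambda_n)$, the posterior of $Q=q$ in the selected BN.

A network has *at most $k$ loops* if its underlying undirected graph becomes a forest after deleting at most $k$ edges. The case $k=0$ is that of polytrees.

**Definition 1.** The *error floor* is
$$\varepsilon_k(\gamma)=\sup_f\ \inf_F\ \sup_{\lambda\in(0,1)^n}|f(\lambda)-F(\lambda)|.$$
Here $f$ ranges over continuous functions from $[0,1]^n$ to $[0,1]$, and $F$ over queries on TBNs with slope $\gamma$, real thresholds and at most $k$ loops. We write $\bar\varepsilon_k(\gamma)$ when thresholds must lie in $[0,1]$, as in the syntax of Choi et al.

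The numbers of nodes, parents and states are unrestricted. Universal approximation means that the floor is zero. The constant $1/2$ shows that $\varepsilon_k\le\bar\varepsilon_k\le1/2$.

### 2.2 A Distance Between Distributions

For distributions $P_1,P_2$ on a finite set, let $D(P_1,P_2)$ be the least $d\in[0,\infty]$ such that
$$P_1(u)P_2(u')\le e^{d}\,P_1(u')P_2(u)\quad\text{for all }u,u'.$$
This is the distance of Chan and Darwiche (2005), also known as Hilbert's projective metric (Birkhoff, 1957). For a binary variable it is the absolute difference of log-odds. The following facts are immediate from the definition.

- **(D1)** Applying the same channel (stochastic matrix) to both distributions does not increase $D$.
- **(D2)** If $D\le d$, then $P_1$ and $P_2$ agree within a factor $e^d$. Extending two distributions by conditional distributions that agree within a factor $e^d$ increases $D$ by at most $2d$.
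- **(D3)** In a BN, changing the soft evidence on one node from $\lambda$ to $\lambda'$ moves the posterior by at most $\Delta=|\operatorname{logit}\lambda-\operatorname{logit}\lambda'|$.
- **(D4)** The rows selected by (1) for $P(\mathbf u)=p$ and $P(\mathbf u)=p'$ are at distance at most $\gamma|p-p'|$.

For (D4), apply (D1) to the two distributions $(\tau_{\mathbf u},1-\tau_{\mathbf u})$.

## 3. The Sensitivity of Polytree Queries

Our lower bounds run one network on two inputs and track the two resulting distributions along a path.

**Definition 2.** A *chain pair* consists of distributions $P_{1,j},P_{2,j}$ on finite sets $\Omega_j$, for $0\le j\le N$, with $P_{i,j+1}=P_{i,j}K_{i,j}$. Row $u$ of the matrix $K_{i,j}$ is selected by (1) from $P_{i,j}(u)$. Parameters and thresholds may depend on $j$ but not on $i$.

Each half of a chain pair is a nonlinear Markov chain. Butkovsky (2013) gives sharp ergodicity conditions for such chains, which compare their nonlinearity with their mixing. Those conditions do not apply here, since our matrices need not mix and our state spaces may grow. We use instead the fact that row $u$ depends only on the probability of $u$.

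The *vector* of an event is the pair $y=(y_1,y_2)$ of its probabilities under the two distributions, and we write $\delta(y)=y_1-y_2$. A *split* replaces a state with vector $v$ by two states with vectors
$$(\alpha v_1,\beta v_2)\quad\text{and}\quad((1-\alpha)v_1,(1-\beta)v_2),\qquad\text{where }\operatorname{logit}\alpha-\operatorname{logit}\beta=\gamma\,\delta(v).$$
Every step of a chain pair can be carried out by splitting each state once and then applying a common channel, whose rows are the distributions $\theta^\pm$.

As in the comparison of experiments (Blackwell, 1953), we confine all event vectors to a convex region. Write $y=(\sin^2\xi,\sin^2\zeta)$ with $\xi,\zeta\in[0,\pi/2]$. For $0<r<1$, let
$$R_r=\{y:\ |\xi-\zeta|\le\arcsin r\}.$$
Equivalently, $y_1\le H(y_2)$ and $y_2\le H(y_1)$, where
$$H(t)=\begin{cases}\big(r\sqrt{1-t}+\sqrt{1-r^2}\,\sqrt t\big)^2&\text{if }t\le1-r^2,\\ 1&\text{otherwise.}\end{cases}$$
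The function $H$ is nondecreasing, concave, and differentiable on $(0,1]$. Hence $R_r$ is closed and convex. It is symmetric under swapping the coordinates and under $y\mapsto(1,1)-y$. Since $\delta(y)=\sin(\xi+\zeta)\sin(\xi-\zeta)$, we have $|\delta|\le r$ on $R_r$.

Call a pair of distributions *$r$-bounded* if all its event vectors lie in $R_r$. For $0<\zeta<\xi<\pi/2$,
$$\frac{\operatorname{logit}y_1-\operatorname{logit}y_2}{2}=\ln\frac{\tan\xi}{\tan\zeta}=2\operatorname{artanh}\frac{\sin(\xi-\zeta)}{\sin(\xi+\zeta)}\ \ge\ 2\operatorname{artanh}\sin(\xi-\zeta).\tag{2}$$
So a pair at distance $D$ is $r$-bounded whenever $r\ge\tanh(D/4)$.

**Lemma 1.** *If $0<r<1$ and $r\ge m(\gamma)$, then splits and common channels preserve $r$-boundedness.*

The proof is in Appendix A. The lemma yields a sensitivity bound that does not depend on the size of the network.

**Theorem 1.** *Consider a polytree TBN with slope $\gamma$. Let $F(\lambda)$ be the value of a query under soft evidence $\lambda$ on a node $E$, with all other evidence vacuous. For $\lambda,\lambda'\in(0,1)$ and $\Delta=|\operatorname{logit}\lambda-\operatorname{logit}\lambda'|$,*
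$$|F(\lambda)-F(\lambda')|\le\max\{m(\gamma),\ \tanh(\Delta/4)\}.$$

**Proof.** Assume $\Delta>0$ and let $r$ be the right-hand side. Only $E$, $Q$ and their ancestors matter, since the other nodes sum out. Only proper descendants of $E$ have CPTs that depend on $\lambda$. If $Q$ is not such a descendant, the claim follows from (D3) and (2).

Otherwise, let $E=X_0\to X_1\to\dots\to X_N=Q$ be the directed path from $E$ to $Q$. The two posteriors on $X_0$ are $r$-bounded by (D3) and (2). Let $\mathbf W_j$ be the parents of $X_j$ other than $X_{j-1}$. Deleting $X_j$ disconnects $\mathbf W_j$ and its ancestors from $E$ and $X_{j-1}$. Hence, given the evidence, $\mathbf W_j$ is independent of $X_{j-1}$ and its distribution does not depend on $\lambda$.

Passing from $X_{j-1}$ to $(X_{j-1},\mathbf W_j)$ is therefore a common channel. Passing from there to $X_j$ is a step of a chain pair. By Lemma 1, the two posteriors on $Q$ are $r$-bounded. $\square$

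For BNs, the sharp bound is $\tanh(\Delta/4)$; see Cohen and Fausti (2023). Theorem 1 shows that a polytree of slope $\gamma\le2$ obeys this same bound.

For an example, consider the target $\sigma(32(\lambda-\frac12))$ from the experiments of Choi et al. It rises by more than $0.92$ between $\lambda=0.4$ and $\lambda'=0.6$, where $\tanh(\Delta/4)=0.2$. Every polytree of slope at most $2$ therefore errs by more than $0.36$ at one of these points.

## 4. Expressiveness of Polytree Queries

We now match Theorem 1. The construction first computes a very faint copy of a function, then amplifies it along a binary chain. The *bias* of a binary node $X$ is $2P(x)-1$, where $P$ is the posterior.

The first stage adapts the finite-difference argument of Leshno et al. (1993).

**Lemma 2.** *Let $\gamma,\varepsilon>0$ and let $h:[0,1]^n\to\mathbb R$ be continuous. For every sufficiently small $\eta>0$, there is a TBN with structure $E_1,\dots,E_n\to V\to X_0$ and all thresholds $0$ in which the bias $s_0$ of $X_0$ satisfies $|s_0/\eta-h|\le\varepsilon$ everywhere.*

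**Proof.** Make the $E_i$ uniform roots with values in $\{0,1\}$. Given the evidence, they are independent with means $\lambda_i$. Let $L_1,\dots,L_J$ be affine functions from $[0,1]^n$ to $[0,1/J]$. Give the regular node $V$ states $0,\dots,J$, with $\theta_{j|\mathbf e}=L_j(\mathbf e)$ for $j\ge1$. State $j$ then has posterior $L_j(\lambda)$.

At $X_0$, let $\theta^-_{x_0|j}=1/2$ and $\theta^+_{x_0|j}=(1+\eta c_j)/2$, with $c_0=0$. These are valid parameters for small $\eta$, and
$$s_0=\eta\sum_{j=1}^Jc_j\,G(L_j(\lambda)),\qquad G(t)=t\,\sigma(\gamma t).$$

It remains to approximate $h$ by such a sum. Polynomials are dense, and they are spanned by powers of affine functions with values in $[0,1]$. We may thus assume that $h=\sum_i a_iM_i^{d_i}$ for finitely many such affine functions $M_i$. Put $J=\sum_i(d_i+1)$.

Since $G$ is analytic and not a polynomial, some $b\in(0,1/J)$ has $G^{(d_i)}(b)\ne0$ for all $i$. As $\rho\downarrow0$,
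$$\rho^{-d_i}\sum_{l=0}^{d_i}(-1)^{d_i-l}\binom{d_i}{l}G(b+l\rho M_i)\ \longrightarrow\ G^{(d_i)}(b)\,M_i^{d_i}$$
uniformly. For small $\rho$, the $J$ functions $b+l\rho M_i$ take values in $[0,1/J]$, so they can serve as the $L_j$. $\square$

**Theorem 2.** *Polytree TBNs with slope $\gamma$ and real thresholds approximate, arbitrarily well, every continuous $f$ with $|2f-1|\le m(\gamma)$. Moreover,*
$$\varepsilon_0(\gamma)=\frac{1-m(\gamma)}2.$$
*For thresholds in $[0,1]$, put $\gamma_0=\ln\frac{1+e^\gamma}{2}>\gamma-\ln2$. Then*
$$\frac{1-m(\gamma)}2\le\bar\varepsilon_0(\gamma)\le\frac{1-m(\gamma_0)}2 .$$

**Proof.** For the lower bounds, take a continuous $f$ that equals $0$ at $(\lambda,\frac12,\dots,\frac12)$ and $1$ at $(\lambda',\frac12,\dots,\frac12)$. By Theorem 1, every polytree errs by at least $\frac12(1-\max\{m(\gamma),\tanh(\Delta/4)\})$. Now let $\Delta\to0$.

*The amplifier.* Fix $T\le0$ and $c=1/(4+4\gamma)$. An amplifier is a binary node with one binary parent and both thresholds equal to $T$. Under $\theta^+$ it copies its parent. Under $\theta^-$ it flips its parent with probability $c$. It maps the parent's bias $s$ to
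$$A(s)=s+2c\Big[g\Big(\frac{1-s}2\Big)-g\Big(\frac{1+s}2\Big)\Big],\qquad g(t)=\frac{t}{1+e^{\gamma(t-T)}}.$$
The map $A$ is odd and smooth, and $A'\ge1/2$ because $|g'|\le1+\gamma$.

Let $\gamma_T=\gamma\int_0^1\sigma(\gamma(t-T))\,dt$. This agrees with $\gamma_0$ at $T=0$ and tends to $\gamma$ as $T\to-\infty$. The integrand is concave on $[0,1]$, so its mean over a subinterval centered at $1/2$ is at least its mean over $[0,1]$. For $0<s<1$, this gives
$$\ln\frac{g((1-s)/2)}{g((1+s)/2)}=\gamma\int_{(1-s)/2}^{(1+s)/2}\sigma(\gamma(t-T))\,dt-2\operatorname{artanh}s\ \ge\ \gamma_Ts-2\operatorname{artanh}s .$$
Suppose $\gamma_T>2$. Then $\kappa=A'(0)>1$, and $A(s)>s$ for $0<s<m(\gamma_T)$.

*Undoing the distortion.* We use the linearization argument of Koenigs (1884). Fix $0<\rho<m(\gamma_T)$. The inverse $B=A^{-1}$ maps $[-\rho,\rho]$ into itself, and by compactness $|B(s)|\le a|s|$ there for some $a<1$. Put $\chi_N=\kappa^NB^N$, where $B^N$ is the $N$-th iterate. Then
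$$\chi_N'(s)=\prod_{j<N}\kappa B'(B^j(s)),$$
and the logarithm of the $j$-th factor is $O(a^j)$, uniformly in $s$. Hence $\chi_N$ converges uniformly to a continuous function $\chi$, and $\chi_N'\ge c_1$ for some $c_1>0$ independent of $N$.

Let $t(\lambda)$ be a continuous target bias with $|t|\le\rho-\varepsilon$. Apply Lemma 2 with $h=\chi\circ t$, accuracy $c_1\varepsilon/2$ and $\eta=\kappa^{-N}$. For all large $N$,
$$|\kappa^Ns_0-\chi_N(t)|\le c_1\varepsilon .$$
At each input we therefore have $\kappa^Ns_0=\chi_N(s)$ for some $s$ with $|s-t|\le\varepsilon$. This means that $A^N(s_0)=s$. A chain of $N$ amplifiers attached to $X_0$ thus ends in a node whose bias is within $\varepsilon$ of $t$.

*Conclusion.* After scaling it down slightly, every continuous bias with $|t|\le m(\gamma_T)$ can be approximated in this way. This also holds when $\gamma_T\le2$, since then $t=0$. Letting $T\to-\infty$ proves the first claim. Clipping an arbitrary $f$ to the attainable range gives the upper bound on $\varepsilon_0$, and taking $T=0$ gives the one on $\bar\varepsilon_0$. $\square$

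Some values of the floor follow.

| $\gamma$ | $\le2$ | $3$ | $4$ | $8$ | $16$ |
|---|---|---|---|---|---|
| $\varepsilon_0(\gamma)$ | $0.5$ | $0.071$ | $0.021$ | $3.4\times10^{-4}$ | $1.1\times10^{-7}$ |

The floor satisfies $\varepsilon_0=\sigma(-\gamma(1-2\varepsilon_0))$, so $\varepsilon_0(\gamma)\sim e^{-\gamma}$. Under either threshold convention, the slope that polytrees need for worst-case error $\varepsilon$ is $\ln(1/\varepsilon)+O(1)$. At the slope $16$ used by Choi et al., the floor is positive but negligible.

With real thresholds, Theorem 2 also shows that Theorem 1 is tight for all $\lambda\neq\lambda'$. The term $m(\gamma)$ is approached by the construction above. The term $\tanh(\Delta/4)$ is attained when $Q$ copies a root $E$ with a suitable prior.

## 5. Networks with Loops

A loop allows one branch to remember a variable while another branch processes it. It is then not enough to control the marginals along a chain. We must control the conditional distribution of its end given its start. The next two lemmas, proved in Appendix B, do this for chains of any length.

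**Lemma 3.** *Suppose that a chain pair satisfies, for some $b\ge0$ and all $j$ and $u$,*
$$\exp D\big(K_{1,j}(u,\cdot),K_{2,j}(u,\cdot)\big)\le1+b\,\big(P_{1,j}(u)+P_{2,j}(u)\big).$$
*Then the products $K_{i,0}\cdots K_{i,N-1}$, for $i=1,2$, agree entrywise within a factor $e^{4b}$.*

**Lemma 4.** *There is an absolute constant $C$ with the following property. If a chain pair has slope $\gamma\le2$ and $D(P_{1,0},P_{2,0})\le d\le1/C$, then $|P_{1,j}(u)-P_{2,j}(u)|\le Cd\,P_{2,j}(u)$ for all $j$ and $u$.*

**Theorem 3.** *Consider a TBN with slope $\gamma$ and at most $k$ loops. Change the soft evidence on a node $E$ from $\lambda$ to $\lambda'$, both in $(0,1)$, with all other evidence vacuous. The distance $D$ between the two posteriors on $Q$ satisfies*
$$D\le\Delta+8(4k+1)e^\gamma .$$
*If $\gamma\le2$, then also $D\le C_1^{4k+1}\Delta$ for an absolute constant $C_1$.*

**Proof.** As in Theorem 1, we may assume that $Q$ is a proper descendant of $E$ and that every other node is an ancestor of $Q$. The graph is then connected, so
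$$k':=\sum_{X\ne Q}(\text{number of children of }X-1)\le k .$$

*Cutting the network into chains.* Call a node *branching* if it is $E$ or has at least two children. Call it *live* if it is branching or descends from a branching node. A proper descendant of $E$ *continues* a block if it has exactly one live parent and that parent is not branching. It then joins the block of that parent. Every other proper descendant of $E$ *starts* a block. Each block is a directed path, and only its last node can have children outside it.

We next count the blocks. There are at most $k+1$ branching nodes, and they have at most $2k+1$ children in total. Children of live nodes are live, and every other node has exactly one child. So in the live subgraph, the number of edges minus the number of nodes is $k'-1$. This subgraph has at most $k+1$ roots, so at most $2k$ nodes have two or more live parents. There are therefore at most $4k+1$ blocks.

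Consider a block $X_1\to\dots\to X_N$. For $j\ge2$, call the parents of $X_j$ other than $X_{j-1}$, together with their ancestors, *private*. These nodes are not live, so they form trees attached to the network only at $X_j$. As in Theorem 1, they contribute independent variables whose distributions do not depend on $\lambda$. The block is thus a chain pair that leads from the parents of $X_1$ to $X_N$.

Let $S_0$ consist of the nodes that are neither private nor proper descendants of $E$. This set contains $E$ and is closed under taking ancestors. Order the blocks topologically by their first nodes, and obtain $S_t$ from $S_{t-1}$ by adding the last node of block $t$. The parents of the first node of block $t$ lie in $S_{t-1}$. Hence the posterior on $S_t$ is the posterior on $S_{t-1}$, extended by the product matrix of block $t$. Let $D_t$ be the distance between the two posteriors on $S_t$. By (D3), $D_0\le\Delta$.

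*Any slope.* We have $e^{\gamma x}\le1+e^\gamma x$ for $x\in[0,1]$. By (D4), Lemma 3 applies to each block with $b=e^\gamma$. By (D2), $D_t\le D_{t-1}+8e^\gamma$. Since $Q$ ends a block, the first claim follows from (D1).

*Slope at most $2$.* Suppose $D_{t-1}\le1/C$. We have $e^{2x}\le1+7x$ on $[0,1]$. By (D4) and Lemma 4, Lemma 3 applies with $b=7CD_{t-1}$. Thus $D_t\le C_1D_{t-1}$, where $C_1=1+56C$. This proves the second claim when $C_1^{4k+1}\Delta\le1/C$. For larger $\Delta$, subdivide the interval between $\lambda$ and $\lambda'$ and use the triangle inequality. $\square$

**Theorem 4.** *If $\gamma\le2$, then $\varepsilon_k(\gamma)=\bar\varepsilon_k(\gamma)=1/2$ for every $k$. If $\gamma>2$, then*
$$\tfrac12\exp\big(-(16k+4)e^\gamma\big)\ \le\ \varepsilon_k(\gamma)\ \le\ \tfrac12\big(1-m(\gamma)^2\big)^{(k+1)/2}.$$
*The same bounds hold for $\bar\varepsilon_k(\gamma)$, with $m(\gamma_0)$ in place of $m(\gamma)$.*

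**Proof.** For the lower bounds, use the functions $f$ from the proof of Theorem 2 and let $\Delta\to0$. When $\gamma\le2$, Theorem 3 forces the two query values together, uniformly over all networks with at most $k$ loops. So the floor is $1/2$. For any $\gamma$, an error of at most $\varepsilon<1/2$ requires
$$2\ln\frac{1-\varepsilon}{\varepsilon}\le\Delta+8(4k+1)e^\gamma,$$
which gives the stated lower bound.

For the upper bounds, attach $k+1$ copies of the amplifier chain to the node $X_0$ of Theorem 2. Let the regular node $Q$ be the majority of their last nodes, with ties broken by a fair coin. This network has $k$ loops, and the marginals along each chain are as before.

Every amplifier has both flip probabilities in $[c',1/4]$, where $c'=c/(1+e^{\gamma(1-T)})$. So the conditional distribution of a last node given $X_0$ is within $(1-2c')^N$ of its marginal in total variation. The chains are independent given $X_0$. Hence the last nodes become independent as $N\to\infty$, uniformly in the evidence.

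Let $M(s)$ be the probability that the majority of $k+1$ independent bits of bias $s$ is positive. This function is continuous and strictly increasing, with $M(-s)=1-M(s)$. Put $m=m(\gamma)$, or $m=m(\gamma_0)$ for thresholds in $[0,1]$. Using the target bias $M^{-1}\circ f$, we can approximate every continuous $f$ with values in $[M(-m),M(m)]$. The floor is therefore at most
$$M(-m)=\tfrac12\sum_z\min\{P_m(z),P_{-m}(z)\}\le\tfrac12\sum_z\sqrt{P_m(z)P_{-m}(z)}=\tfrac12(1-m^2)^{(k+1)/2},$$
where $P_s$ is the joint distribution of the bits. $\square$

We finally observe that the bound on loops is essential, even for small slopes.

**Theorem 5.** *For every fixed $\gamma>0$, TBNs with thresholds in $[0,1]$ and no bound on loops are universal approximators.*

**Proof.** Give each uniform root $E_i$ a set of $N$ binary testing children $Y$, with thresholds $1/2$ and
$$\theta^+_{y|e_i}=\theta^-_{y|\bar e_i}=1,\qquad\theta^-_{y|e_i}=\theta^+_{y|\bar e_i}=0 .$$
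Both selected rows give $y$ the probability $p_i=\sigma(\gamma(\lambda_i-\frac12))$, so all these children are independent. Choose a continuous $\tilde f:[0,1]^n\to[0,1]$ with $\tilde f(p_1,\dots,p_n)=f(\lambda)$. Let $Q$ be a regular child of all the testing nodes, whose parameter is $\tilde f$ evaluated at the $n$ frequencies of positive children. The query is then the $N$-th Bernstein polynomial of $\tilde f$ at $(p_1,\dots,p_n)$, which converges uniformly to $f(\lambda)$. $\square$

## 6. Conclusion

We studied the expressiveness of TBNs under the selection scheme used to train them. With a fixed slope, universal approximation requires an unbounded number of loops. On polytrees with real thresholds, the error floor is given exactly by the Curie–Weiss equation, and its critical slope $2$ remains critical for every bounded number of loops.

Three questions remain. For thresholds in $[0,1]$, we have located the critical slope only between $2$ and $\ln(2e^2-1)\approx2.62$. The two exponents in Theorem 4 are both linear in $k$, but depend very differently on $\gamma$. Finally, we have not treated selection schemes that use non-ancestral evidence.

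## Appendix A. The Invariant Region

We prove Lemma 1. Write $R=R_r$, $\psi=\arcsin r$ and $\Sigma(y)=y_1+y_2$. The assumption $r\ge m(\gamma)$ gives
$$\gamma r\le2\operatorname{artanh}r,\qquad\text{and hence}\qquad\gamma\cos\psi\le2.\tag{3}$$
For the second inequality, write $r=\tanh t$, so that $\gamma\cos\psi\le2t/\sinh t$.

### A.1 The Boundary

The curved part of the graph $y_1=H(y_2)$ is the arc
$$y(\phi)=\Big(\sin^2\frac{\phi+\psi}2,\ \sin^2\frac{\phi-\psi}2\Big),\qquad\psi\le\phi\le\pi-\psi,$$
which runs from $(r^2,0)$ to $(1,1-r^2)$. On this arc,
$$\delta=\sin\psi\sin\phi,\qquad\Sigma=1-\cos\psi\cos\phi .$$
At its interior points, the logarithm of the slope $H'$ is
$$\ell(\phi)=\ln\frac{\sin(\phi+\psi)}{\sin(\phi-\psi)}=2\operatorname{artanh}(\tan\psi\cot\phi),$$
which decreases in $\phi$.

For $0\le d\le r$, the points of $R$ with $\delta=d$ form a segment in direction $(1,1)$. If $d\le r^2$, its lower end is $(d,0)$. If $d>r^2$, its ends are $y(\phi')$ and $y(\pi-\phi')$, where $\phi'\le\pi/2$ and $r\sin\phi'=d$.

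For $z_1>z_2>0$, define
$$\mu(z)=\ln(z_1/z_2)-\gamma\,\delta(z).$$
Moving $z$ in direction $(1,1)$ does not increase $\mu$.

**Lemma 5.** *Let $y=y(\phi)$ with $\psi<\phi<\pi-\psi$. Suppose $y=w+z$, where $w\in R$ and $z_1>z_2>0$. If $\delta(w)\ge0$ or $z\in R$, then $\mu(z)\ge\ell(\phi)$.*

**Proof.** We consider four cases. Note that $\delta(y)>r^2$.

*Case 1: $w=0$.* Put $\xi=(\phi+\psi)/2$ and $\zeta=(\phi-\psi)/2$. By (2) and (3),
$$\mu(y)-\ell(\phi)=\ln\frac{\tan\xi}{\tan\zeta}-\gamma\delta(y)\ge2\operatorname{artanh}r-\gamma r\ge0 .$$

*Case 2: $w=y(\phi')$.* Since $\Sigma(w)<\Sigma(y)$, we have $\phi'<\phi$. Put $\bar\phi=(\phi+\phi')/2$ and $h=(\phi-\phi')/2$. Then
$$\delta(z)=2\sin\psi\cos\bar\phi\sin h,\qquad\Sigma(z)=2\cos\psi\sin\bar\phi\sin h .$$
Hence $\cos\bar\phi>0$ and $\ln(z_1/z_2)=\ell(\bar\phi)$. Using $\operatorname{artanh}'\ge1$ and (3),
$$\ell(\bar\phi)-\ell(\phi)\ge2\tan\psi\,(\cot\bar\phi-\cot\phi)=\frac{\delta(z)}{\cos\psi\,\sin\bar\phi\cos\bar\phi\,\sin\phi}\ge\frac{2\,\delta(z)}{\cos\psi}\ge\gamma\,\delta(z).$$

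*Case 3: $\delta(w)\ge0$.* Move $w$ to the lower end of its segment, keeping $y$ fixed. This does not increase $\mu(z)$. If $w$ is now on the arc, Case 2 applies. Otherwise $w=(d,0)$ with $0\le d\le r^2$. The function $d\mapsto\mu(y-(d,0))$ is concave, and it is at least $\ell(\phi)$ at $d=0$ and $d=r^2$ by Cases 1 and 2.

*Case 4: $\delta(w)<0$ and $z\in R$.* Now $\delta(z)>\delta(y)>r^2$. So $z$ lies between $y(\phi')$ and $y(\pi-\phi')$, where $\phi'\le\pi/2$ and $\sin\phi'>\sin\phi$. From $\Sigma(y)\ge\Sigma(z)\ge\Sigma(y(\phi'))$ we get $\phi\ge\phi'$, and hence $\phi>\pi-\phi'$. By Case 1,
$$\mu(z)\ge\mu(y(\pi-\phi'))\ge\ell(\pi-\phi')\ge\ell(\phi).\qquad\square$$

### A.2 Proof of Lemma 1

After a common channel, each event vector is a convex combination of earlier event vectors, so it lies in $R$.

Now split a state with vector $v$. Up to complementation, every new event has vector $w+(\alpha v_1,\beta v_2)$, where $w$ is the vector of an old event that excludes this state. The vectors $w$, $v$ and $w+v$ lie in $R$. By symmetry, assume $v_1\ge v_2$. If $v_1=v_2$ or $v_2=0$, the new vector is $w+\alpha v\in R$. So assume $v_1>v_2>0$.

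Since $R$ is closed, it suffices to treat splits of slope $\gamma'\in(0,\gamma)$. Put $\omega=e^{\gamma'\delta(v)}$. For $\beta\in[0,1]$, let
$$Z=1-\beta+\omega\beta,\qquad\alpha=\omega\beta/Z,\qquad z=(\alpha v_1,\beta v_2),\qquad y=w+z .$$
We show that $y\in R$ for all $\beta$. The constraint $y_2\le H(y_1)$ holds because $w+\beta v\in R$ and $\alpha\ge\beta$.

We prove $y_1\le H(y_2)$ by one argument used twice. Its first use, with $w=0$, shows that $z\in R$ for all $\beta$. This makes Lemma 5 applicable in its second use, with general $w$.

The function $\beta\mapsto y_1-H(y_2)$ is at most zero at $\beta=0$ and $\beta=1$. Suppose it is positive somewhere, and consider its first later zero. Its left derivative there is at most zero, so
$$H'(y_2)\ \ge\ \frac{dy_1}{dy_2}=\frac{v_1\omega}{v_2Z^2}=\frac{z_1}{z_2Z}>0 .$$
Hence $0<y_2<1-r^2$, and $y=y(\phi)$ is an interior point of the arc.

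As a function of $\ln\omega$, the quantity $\ln Z$ is convex, vanishes at $0$, and has derivative $\alpha$. Therefore
$$\ln Z\le\alpha\ln\omega=\gamma'\alpha\,\delta(v)\le\gamma'\delta(z)<\gamma\,\delta(z).$$
It follows that $\ell(\phi)\ge\ln(z_1/z_2)-\ln Z>\mu(z)$, which contradicts Lemma 5. $\square$

## Appendix B. Conditional Distributions Along a Chain

### B.1 Proof of Lemma 3

Let $K_1,K_2$ be the two products, and fix $u_0\in\Omega_0$ and $u_N\in\Omega_N$. For $u\in\Omega_j$, let $f_j(u)$ be the probability of reaching $u_N$ from $u$ under $K_{2,j},\dots,K_{2,N-1}$.

We run independent particles through the chain. One *tagged* particle starts at $u_0$ and moves by the matrices $K_{1,j}$. For each $i\in\{1,2\}$, a Poisson number of particles of *type $i$*, with mean $2b$, start from $P_{i,0}$ and move by the matrices $K_{i,j}$. At time $j$, the numbers of particles of type $i$ at state $u$ are independent Poisson variables with means $2bP_{i,j}(u)$.

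The *value* of a particle at $u\in\Omega_j$ is $f_j(u)$. Let $V_j$ be the least value of any particle at time $j$. We claim that $\mathbb EV_{j+1}\le\mathbb EV_j$. With probability $e^{-4b}$ the tagged particle is the only one, so the claim gives
$$e^{-4b}K_1(u_0,u_N)\le\mathbb EV_N\le\mathbb EV_0\le K_2(u_0,u_N).$$
The lemma then follows by symmetry.

To prove the claim, visit the states $u\in\Omega_j$ one at a time, replacing the values of the particles at $u$ by their values at time $j+1$. When visiting $u$, condition on the position of the tagged particle at time $j$, on the positions and next moves of all particles not at $u$, and on whether $u$ is occupied. If $u$ is unoccupied, nothing changes. Otherwise, let $V$ be the least new value among the particles at $u$. Since $\min(h,\cdot)$ is concave and nondecreasing for every $h$, it suffices to show that $\mathbb EV\le f_j(u)$.

Fix $t\ge0$, and put
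$$g_i=K_{i,j}(u,\{f_{j+1}>t\}),\qquad g=\max(g_1,g_2),\qquad\nu=2b\,(P_{1,j}(u)+P_{2,j}(u)).$$
The hypothesis and (D1) give $g(1-g_2)\le(1+\nu/2)\,g_2(1-g)$. Hence
$$g\le g_2\big(1+\nu(1-g)/2\big)\le g_2\,e^{\nu(1-g)/2}.$$

If the tagged particle is at $u$, then $\Pr(V>t)\le g\,e^{-\nu(1-g)}\le g_2$. If it is not, the number of particles at $u$ is Poisson with mean $\nu$, conditioned to be positive. Then
$$\Pr(V>t)\le\frac{e^{\nu g}-1}{e^\nu-1}=e^{-\nu(1-g)/2}\,\frac{\sinh(\nu g/2)}{\sinh(\nu/2)}\le g\,e^{-\nu(1-g)/2}\le g_2 .$$
Integrating over $t$ gives $\mathbb EV\le\sum_{u'}K_{2,j}(u,u')f_{j+1}(u')=f_j(u)$. $\square$

### B.2 Proof of Lemma 4

Assume $d>0$, as otherwise the two chains coincide. Put
$$c=210,\qquad C=ce^c,\qquad\eta=e^cd,\qquad L(t)=1-e^{-ct}.$$
Then $\eta c\le1$, and $t/2\le L(t)\le ct$ on $[0,1]$.

Since $m(\gamma)=0$, Lemma 1 applies with $r=\tanh(d/4)$. So every event vector has $|\delta|\le d$ after every split and channel. We show by induction that every event vector $y$ also satisfies
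$$|\delta(y)|\le\eta L(y_2).\tag{4}$$
This implies the lemma, since $\eta L(t)\le Cd\,t$.

Initially, (D2) gives $|\delta(y)|\le(e^d-1)y_2\le2d\,y_2$, so (4) holds. Common channels preserve (4) because $L$ is concave.

After a split, a new event has vector $y=w+(\alpha v_1,\beta v_2)$, where $w$, $v$ and $w+v$ satisfy (4) and $|\operatorname{logit}\alpha-\operatorname{logit}\beta|\le2|\delta(v)|$. If $w_2\ge1/c$, then $\eta L(y_2)\ge\eta/2\ge d$, and (4) holds. So assume $w_2<1/c$.

We have $v_1\le2v_2$ by (4), and
$$|\alpha-\beta|\le\beta(1-\beta)\big(e^{2|\delta(v)|}-1\big)\le7\beta(1-\beta)|\delta(v)| .$$
Since $\delta(y)=(1-\beta)\delta(w)+\beta\,\delta(w+v)+(\alpha-\beta)v_1$, it follows that
$$|\delta(y)|\le\eta\big[(1-\beta)L(w_2)+\beta L(w_2+v_2)\big]+14\beta(1-\beta)v_2|\delta(v)| .$$
As $L''(t)=-c^2e^{-ct}$, the bracket is at most
$$L(y_2)-\tfrac12\beta(1-\beta)\,v_2^2\,c^2e^{-c(w_2+v_2)} .$$
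It therefore suffices to check that
$$28\,|\delta(v)|\le\eta c^2v_2\,e^{-c(w_2+v_2)}.$$
If $v_2\le1/c$, this follows from $|\delta(v)|\le\eta cv_2$ and $28\le ce^{-2}$. If $v_2>1/c$, the right-hand side is at least $\eta ce^{-c}=cd\ge28|\delta(v)|$. $\square$
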